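# Adaptive shadow estimation of known observables with one Bell pair per link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Clifford measurements estimate $M$ observables of squared Frobenius norm at most $B$ to accuracy $\epsilon$ from $O(B\log M/\epsilon^2)$ copies of an $n$-qubit state. One-dimensional circuits of logarithmic depth were recently shown to give the same guarantee. We determine how much entanglement is needed when single-copy measurements may be adaptive. If the observables are listed in advance, one Bell pair between neighboring qubits suffices, for every state and every list. The same measurement can be run without ancillas using at most $n-1$ nearest-neighbor two-qubit gates. It requires sequential feed-forward within each copy and adaptation between copies. Its classical cost is polynomial for polynomially many matrix product observables of polynomial bond dimension, but can be very large in general. We apply the construction to low-rank tomography, agnostic state learning, and local mixed-state metrology. If the observable is revealed only after the measurements, adaptivity gives no comparable saving. Estimating a single fidelity from polynomially many copies then requires $\Omega(\log n)$ Bell pairs on some link of a line, and hence logarithmic depth, even with ancillas and feed-forward.

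## I. INTRODUCTION

Many quantum state learning problems reduce to predicting expectation values $\operatorname{Tr}(\rho O_1),\dots,\operatorname{Tr}(\rho O_M)$ from measurements on single copies of $\rho$. The benchmark is the classical shadow protocol with global Clifford unitaries [1]. It reaches accuracy $\epsilon$ with failure probability $\delta$ from

$$
T=O\!\left(\frac{B\log(M/\delta)}{\epsilon^2}\right)\tag{1}
$$

copies, where $B$ bounds the squared Frobenius norms of the traceless parts of the observables. The system size does not appear in Eq. (1). It enters through the measurement, which is highly entangling.

Shallow shadows aim to keep Eq. (1) with less entanglement [2, 3]. Cho, Oh, and Kim [4] achieved this for all states and observables with two layers of Clifford blocks on $O(\log n)$ qubits. They also showed that the approximate-design property is neither necessary nor sufficient for the underlying variance bound. Their measurements are non-adaptive, and they left adaptive strategies as an open direction.

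Since closeness to Haar randomness does not account for Eq. (1), it is natural to ask which resources do. We use the following measure of entanglement, which remains meaningful in the presence of ancillas and feed-forward.

**Definition 1 (Width).** Place the $n$ qubits at sites $1,\dots,n$ of a line. A measurement has *width* $q$ if it can be implemented with arbitrary operations and ancillas at each site, unlimited classical communication, and at most $q$ qubits sent across each link $(i,i+1)$. A shared Bell pair counts as one qubit sent. An *adaptive width-$q$ protocol* applies such a measurement to each copy. It may choose the measurement using all earlier outcomes, but keeps no quantum information between copies.

Width zero means local operations and classical communication. A circuit with at most $L$ two-qubit gates on each link has width $2L$, whatever local ancillas and mid-circuit measurements it uses. The circuits of Ref. [4] have width $O(\log n)$.

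We show that width one suffices for Eq. (1) when the observables are known. The protocol measures superpositions of two product states from a suitable basis. Its variance is large only when $\rho$ and $O_j^2$ concentrate on the same basis vectors. When this happens, those vectors appear in the data, and the protocol changes the basis for the next copy. We prove that the total cost of these corrections, over the whole list, is only a constant factor in $T$.

We also show that prior knowledge of the observables is essential. Without it, every adaptive protocol with polynomially many copies needs width $\Omega(\log n)$. The two-layer circuits are therefore optimal in width up to a constant factor, even among adaptive strategies with arbitrary post-processing.

We write $d=2^n$, $\|\cdot\|_p$ for the Schatten $p$-norm, and $O_0=O-\operatorname{Tr}(O)I/d$. The traceless part of $O_j$ is $O_{j,0}$. The weight of a Pauli operator $P$ is $|P|$. The function $\operatorname{clip}_K$ maps a real number to the nearest point of $[-K,K]$. All operations are assumed noiseless.

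## II. RESULTS

### A. Statistical guarantees and limitations for learning with adaptive measurements

**Theorem 1 (Shadow estimation at width one).** Let $\{O_j\}$ be a finite or countable family of Hermitian observables, known in advance. Fix weights $\pi_j>0$ with $\sum_j\pi_j\le1$, an integer $T\geq 1$, and $0<\delta<1$. There is an adaptive width-one protocol on $T$ copies with the following guarantee. For every state $\rho$, with probability at least $1-\delta$, its outputs satisfy

$$
|\hat o_j-\operatorname{Tr}(\rho O_j)|\le 18\,\|O_{j,0}\|_2\sqrt{\frac{\ln(3/(\pi_j\delta))}{T}}\qquad\text{for all } j.\tag{2}
$$

Each copy can be measured without ancillas, using at most $n-1$ nearest-neighbor two-qubit gates together with single-qubit operations and feed-forward.

Taking $\pi_j=1/M$ gives Eq. (1) with $T=\lceil324\,B\ln(3M/\delta)/\epsilon^2\rceil$. No assumption is made on the rank, locality, or circuit complexity of the state or the observables. Table I compares the resources.

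| Measurement | Width | Two-qubit gates per copy | Adaptive | Needs the list in advance |
|---|---|---|---|---|
| Global Clifford [1] | $O(n)$ | $O(n^2)$ | no | no |
| Two-layer Clifford [4] | $O(\log n)$ | $O(n\log n)$ | no | no |
| Theorem 1 | $1$ | $\le n-1$ | yes | yes |

*Table I. Protocols on a line that attain Eq. (1).*

The freedom to choose the weights $\pi_j$ extends the theorem to continuous families. Let $G$ be a standard Gaussian vector in the space of Hermitian matrices with the Hilbert–Schmidt inner product.

**Corollary 1 (Arbitrary families).** Let $\mathcal T$ be a known bounded set of Hermitian observables. Define $g(\mathcal T)=\mathbb E\sup_{O\in\mathcal T}|\operatorname{Tr}(GO_0)|$ and $R=\sup_{O\in\mathcal T}\|O_0\|_2$. An adaptive width-one protocol achieves, for every $\rho$ and with probability at least $1-\delta$,

$$
\sup_{O\in\mathcal T}|\hat o(O)-\operatorname{Tr}(\rho O)|=O\!\left(\frac{g(\mathcal T)+R\sqrt{\ln(3/\delta)}}{\sqrt T}\right).
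$$

Up to a universal constant, this is the error bound one would obtain by reading the expectation values from the matrix $\rho+G/\sqrt T$.

A standard argument shows that the width cannot be lowered further.

**Proposition 1 (Width zero is not sufficient).** An adaptive width-zero protocol needs $\Omega(3^n)$ copies to estimate all Pauli observables of weight $n$ with error less than $1/4$ and success probability $2/3$.

For the same task, Theorem 1 uses $O(n2^n)$ copies. We next turn to observables that are chosen after the data have been collected.

**Theorem 2 (Unknown observables require logarithmic width).** Suppose an adaptive width-$q$ protocol measures $T$ copies of $\rho$ and only then receives a description of a pure state $|\phi\rangle$. Suppose that, for all pure $\rho$ and all $|\phi\rangle$, it estimates $\langle\phi|\rho|\phi\rangle$ with error less than $1/2$ and success probability at least $2/3$. Then

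$$
T\ge\frac1{20\sqrt n}\exp\!\left(\frac{n}{32(q+1)6^{q+1}}\right).\tag{3}
$$

At constant width, $T$ is exponential in $n$. Polynomial $T$ requires $q\ge\log_6n-O(\log\log n)$, and therefore depth $\Omega(\log n)$ on a line.

Conversely, Theorem 1 of Ref. [4] gives variance $O(\|O_0\|_2^2)$ at width $O(\log n)$ without knowledge of $O$. The smallest width that attains Eq. (1) is thus **exactly one** when the observables are known in advance, and **$\Theta(\log n)$** when they are not.

### B. The measurement and its classical processing

A *tree basis* assigns an orthonormal qubit basis $\{|v_{u,0}\rangle,|v_{u,1}\rangle\}$ to each bit string $u$ of length less than $n$. It consists of the orthonormal product vectors

$$
|e_x\rangle=\bigotimes_{k=1}^n|v_{x_{<k},\,x_k}\rangle,\qquad x\in\{0,1\}^n.
$$

We write $A_{xy}=\langle e_x|A|e_y\rangle$. The basis *flattens* $W$ if $W_{xx}=\operatorname{Tr}(W)/d$ for all $x$. Every Hermitian operator is flattened by some tree basis (Lemma 1).

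The *pair measurement* of a tree basis has outcomes $(x,y,\omega)$, with $x,y\in\{0,1\}^n$ and $\omega\in\{\pm1,\pm i\}$. Its POVM elements are

$$
E_{x,y,\omega}=\frac1{8d}\big(|e_x\rangle+\omega|e_y\rangle\big)\big(\langle e_x|+\bar\omega\langle e_y|\big).\tag{4}
$$

It can be performed by passing one qubit down the line (Lemma 2). That qubit records coherently which of the two paths $x,y$ through the tree is being followed.

**Proposition 2 (Single-shot variance).** For every tree basis, state $\rho$, and Hermitian $O$, the estimator $\hat o=\operatorname{Tr}(O)/d+2d\operatorname{Re}(\omega (O_0)_{xy})$ is unbiased and satisfies

$$
\operatorname{Var}[\hat o]\le 2d\sum_x\rho_{xx}(O_0^2)_{xx}.\tag{5}
$$

If the basis flattens either $O_0^2$ or $\rho$, the right-hand side equals $2\|O_0\|_2^2$.

Proposition 2 does not by itself give Eq. (1). The state is unknown, and using a separate basis for each observable multiplies the number of copies by $M$. We instead flatten a weighted sum of squared observables and learn the weights from the outcomes.

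**Protocol for Theorem 1.** Discard observables with $O_{j,0}=0$, and set

$$
A_j=\frac{O_{j,0}}{\|O_{j,0}\|_2},\qquad \Lambda_j=\ln\frac3{\pi_j\delta},\qquad \eta_j=\frac{\Lambda_j}T,\qquad K_j=\eta_j^{-1/2}.
$$

Call $j$ *active* if $\eta_j<1/324$. Only finitely many indices are active. For the others, output $\operatorname{Tr}(O_j)/d$. For active $j$, initialize $w_{j,1}=\pi_j$, and repeat the following for $t=1,\dots,T$.

1. Choose a tree basis that flattens $W_t=\sum_{j\text{ active}}w_{j,t}\eta_jA_j^2$. In this basis, let $\ell_{j,t}(x)=d\,(A_j^2)_{xx}$.
2. Apply the pair measurement to copy $t$, obtaining $(x,y,\omega)$.
3. For each active $j$, record $Y_{j,t}=\operatorname{clip}_{K_j}\!\big(2d\operatorname{Re}(\omega(A_j)_{xy})\big)$ and update

$$
w_{j,t+1}=w_{j,t}\big[1+\eta_j\big(\ell_{j,t}(x)+\ell_{j,t}(y)-2\big)\big].\tag{6}
$$

Finally, output $\hat o_j=\operatorname{Tr}(O_j)/d+\|O_{j,0}\|_2\,T^{-1}\sum_tY_{j,t}$.

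Only the tree nodes on the two observed paths need to be computed. Each node requires a $2\times2$ matrix, obtained by contracting $W_t$ with a product vector on the earlier qubits and tracing out the later ones. The remaining quantities are matrix elements between product vectors. For $M$ matrix product operators of bond dimension $\chi$, the protocol therefore uses $M\operatorname{poly}(n,\chi)$ arithmetic operations per copy.

### C. Applications

The following statements concern the number of copies. We do not claim efficient classical processing for them.

#### 1. Quantum state tomography

**Corollary 2.** An adaptive width-one protocol learns any state of rank at most $r$ to trace-norm error $\epsilon$, with failure probability $\delta$, from $O\big(r^2(d+\log(1/\delta))/\epsilon^2\big)$ copies.

At fixed $\delta$, this matches the lower bound for arbitrary non-adaptive single-copy measurements [5]. For $r=d$, it is optimal among all adaptive single-copy protocols [6]. The protocols of Refs. [4, 7] reach this scaling up to a factor $\log d$, at logarithmic width.

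#### 2. Agnostic state learning

**Corollary 3.** Let $\sigma_1,\dots,\sigma_M$ be known states of rank at most $r$, and let $\rho$ be arbitrary. From $O(r\log(2M/\delta)/\epsilon^2)$ copies, an adaptive width-one protocol finds an index $i$ such that, with probability at least $1-\delta$,

$$
\|\rho-\sigma_i\|_1\le3\min_j\|\rho-\sigma_j\|_1+\epsilon .
$$

The hypotheses may have volume-law entanglement, although every measurement vector is a sum of two product vectors.

#### 3. Multiparameter quantum metrology

Let $\mathcal I$ and $\mathcal J$ denote the classical and quantum Fisher information matrices.

**Corollary 4.** Let $\rho_\theta$ be a differentiable family on an open parameter set. Fix a known reference point $\theta^0$, and let $\mu$ be the smallest positive eigenvalue of $\rho_{\theta^0}$. There is a width-one measurement, depending only on $\rho_{\theta^0}$, with $\mathcal I\succeq(\mu/4)\mathcal J$ at $\theta^0$.

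This gives $\mathcal J/4$ for pure states, and $\mathcal J/(4r\kappa)$ for rank $r$ and condition number $\kappa$. These are the scalings of global and two-layer Clifford measurements [4, 8]. Unlike those measurements, the present one depends on the reference state.

## III. DISCUSSION

The entanglement used by classical shadows serves two purposes. It gives access to global coherences at the Frobenius-norm rate, and it allows the observables to be chosen after the experiment. Theorem 1 shows that, with adaptivity, the first purpose costs one Bell pair per link for any number of observables. Theorem 2 shows that the second costs logarithmically many, however adaptivity is used.

The saving is in entanglement and gate count, not in running time. The Bell pairs can be prepared in parallel and do not depend on the observables, but the readout has $O(n)$ sequential feed-forward steps. Its value on hardware therefore depends on the relative size of gate errors and idling errors.

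Three questions remain. We do not know the tradeoff between width and the number of feed-forward rounds. We have not determined the leading constant of the logarithmic threshold. Finally, our guarantees do not cover nonlinear tasks such as purity estimation, for which the necessary width may be different.

## REFERENCES

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, and H. Pashayan, Phys. Rev. Lett. **133**, 020602 (2024).

[3] T. Schuster, J. Haferkamp, and H.-Y. Huang, Science **389**, 92 (2025).

[4] G. Cho, C. Oh, and D. Kim, *Quantum state learning beyond approximate unitary designs*, arXiv:2609.39994.

[5] A. Lowe and A. Nayak, arXiv:2207.14438.

[6] S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS 2023.

[7] G. Cho and D. Kim, arXiv:2509.12703.

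[8] S. Zhou and S. Chen, arXiv:2502.03536.

[9] Z. Yang and H. Zhu, arXiv:2612.23172.

[10] Y. Wang, H. Jiang, Y. Liu, and K. Li, arXiv:2409.03435.

[11] N. Faroß et al., arXiv:2609.40095.

[12] Q. Zhang et al., arXiv:2609.10408.

[13] J. Walgate, A. J. Short, L. Hardy, and V. Vedral, Phys. Rev. Lett. **85**, 4972 (2000).

[14] S. Zhou, C.-L. Zou, and L. Jiang, Quantum Sci. Technol. **5**, 025005 (2020).

[15] M. Gupta, W. He, and R. O'Donnell, arXiv:2506.11355.

[16] A. Coladangelo, J. Li, J. Slote, and E. Wu, arXiv:2602.11616.

[17] L. Mao, S. Chen, H.-Y. Huang, J. Preskill, and S. Zhou, arXiv:2608.01617.

[18] P. Gaillard, G. Stoltz, and T. van Erven, *A second-order bound with excess losses*, COLT 2014.

[19] L. Orseau, T. Lattimore, and S. Legg, *Soft-Bayes: Prod for mixtures of experts with log-loss*, ALT 2017.

[20] L. Zambrano, arXiv:2603.05137.

[21] D. Bartl and S. Mendelson, *Uniform mean estimation via generic chaining*, preprint (2025).

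[22] C. Bădescu and R. O'Donnell, *Improved quantum data analysis*, STOC 2021.

[23] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[24] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[25] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[26] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes* (Springer, 2021).

## Appendix A: Related work

**Shallow shadows.** References [2–4] reduce the depth of non-adaptive shadow measurements, and Ref. [12] studies global shadow estimation at constant depth. The closest result to Theorem 1 on a line is Ref. [4], which has the same sample complexity at logarithmic width.

**Pair measurements.** Superpositions of two basis vectors have been used to estimate matrix elements and structured observables [10, 11]. Yang and Zhu [9] combine them with a random mutually unbiased basis. They obtain variance at most $3\|O_0\|_2^2$ with $O(n\log n)$ gates under all-to-all connectivity. The estimator in Proposition 2 is of the same type. Here the entangled random basis is replaced by a basis of product vectors learned from the data.

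**Adaptive local measurements.** Equalizing diagonal entries one qubit at a time goes back to Refs. [13, 14], and Lemma 1 is that known construction. Gupta, He, and O'Donnell [15] use tree bases to certify any pure state from $O(n/\epsilon)$ copies, with tolerance $O(\epsilon/n)$. Few-qubit measurements give constant tolerance for almost all targets [16] and have been applied to pure-state metrology [17]. These results concern a single pure reference state. Theorem 1 treats many observables of any rank at once.

**Statistical tools.** Equation (6) is the multiplicative update of Ref. [18], which has one learning rate per expert, in a form close to Ref. [19]. Martingale bounds for shadow estimators appear in Ref. [20]. Corollary 1 uses the chaining of mean estimators developed in Ref. [21]. Corollary 3 uses the minimum-distance selection rule applied to quantum states in Ref. [22].

**Lower bounds.** Proposition 1 follows the usual comparison with the maximally mixed state [23]. Superpositions of random product states were used in Ref. [15] as hard targets for weakly adaptive product measurements. The instance in Theorem 2 is related, but the argument must also cover entangled and fully adaptive measurements.

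## Appendix B: Preliminaries

**Fact 1 (Freedman's inequality [24]).** Let $Z_1,\dots,Z_T$ be martingale differences with $|Z_t|\le b$, and let $V$ be the sum of their conditional variances. For $s,v>0$,

$$
\Pr\Big[\Big|\sum_tZ_t\Big|\ge s,\ V\le v\Big]\le2\exp\!\left(-\frac{s^2}{2v+2bs/3}\right).
$$

**Fact 2 (Concentration on products of spheres [25]).** Let $f$ be a real function of finitely many independent uniform unit vectors in $\mathbb C^2$. Suppose $f$ is $L$-Lipschitz for the Euclidean distance on the whole tuple. Then $\Pr[f\ge\mathbb Ef+u]\le e^{-u^2/L^2}$ for $u>0$.

This is Gaussian concentration on a product of unit $3$-spheres, whose Ricci curvature is $2$.

**Fact 3 (Majorizing measure theorem [26]).** Every finite subset $\mathcal T$ of a Euclidean space has subsets $\mathcal T_s$, $s\ge1$, with $|\mathcal T_s|\le2^{2^s}$ and $\mathcal T_s=\mathcal T$ for large $s$, such that

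$$
\max_{O\in\mathcal T}\sum_{s\ge1}2^{s/2}\operatorname{dist}(O,\mathcal T_s)\le C\,\mathbb E\max_{O\in\mathcal T}\langle G,O\rangle .
$$

Here $G$ is a standard Gaussian vector and $C$ is a universal constant.

## Appendix C: Pair measurements in tree bases

### 1. Construction

**Lemma 1 (Flattening [13–15]).** Every Hermitian $W$ is flattened by some tree basis.

*Proof.* Suppose the product vector $|e_u\rangle$ on the first $k-1$ qubits has been defined. Consider the qubit operator

$$
W_u=\operatorname{Tr}_{k+1,\dots,n}\big[(\langle e_u|\otimes I)W(|e_u\rangle\otimes I)\big]=aI+\vec b\cdot\vec\sigma .
$$

Choose the basis $\{|v_{u,c}\rangle\}$ with Bloch axis perpendicular to $\vec b$. Both diagonal entries of $W_u$ then equal $\operatorname{Tr}(W_u)/2$. Each step down the tree halves the trace, so $W_{xx}=2^{-n}\operatorname{Tr}W$. ∎

**Lemma 2 (Implementation).** The pair measurement of any tree basis has width one. It also has an ancilla-free implementation with feed-forward and at most $n-1$ nearest-neighbor two-qubit gates.

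*Proof.* Let $V_u$ be the qubit unitary with $V_u|v_{u,c}\rangle=|c\rangle$. Draw $s\in\{0,1\}^n$ uniformly. The reported strings will satisfy $y=x\oplus s$.

If $s=0$, measure the qubits in order in the tree basis, obtaining $x$. Draw $\omega$ with probability $|1+\omega|^2/8$. The resulting POVM element is $E_{x,x,\omega}$.

Otherwise, let $k_0$ be the first index with $s_{k_0}=1$. Measure the first $k_0-1$ qubits in the tree basis, obtaining $x_{<k_0}$. Apply $V_{x_{<k_0}}$ to qubit $k_0$, keep it as a memory, and set $x_{k_0}=0$. For $k=k_0+1,\dots,n$, apply

$$
|0\rangle\!\langle0|\otimes V_{x_{<k}}+|1\rangle\!\langle1|\otimes X^{s_k}V_{y_{<k}}\tag{C1}
$$

to the memory and qubit $k$, where $X$ is the Pauli flip. Both prefixes are classically known at this point. Measure qubit $k$ in the computational basis and call the outcome $x_k$.

On memory value $0$, this step projects qubit $k$ onto $|v_{x_{<k},x_k}\rangle$. On memory value $1$, it projects onto $|v_{y_{<k},y_k}\rangle$. The overall Kraus operator from the input to the memory is therefore

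$$
|0\rangle\langle e_x|+|1\rangle\langle e_y| .
$$

Measure the memory in the $X$ or $Y$ basis with equal probability. This measurement has elements $\frac14(|0\rangle+\omega|1\rangle)(\langle0|+\bar\omega\langle1|)$. Including the probability $1/d$ of $s$, the element on the input is $2E_{x,y,\omega}$. Report $(x,y,\omega)$ or $(y,x,\bar\omega)$ with equal probability. Since $E_{y,x,\bar\omega}=E_{x,y,\omega}$, this realizes Eq. (4).

The memory crosses each link at most once, either directly or by teleportation through one Bell pair. For the ancilla-free version, hold the memory at site $k-1$ and merge gate (C1) with a swap of sites $k-1$ and $k$. Then measure site $k-1$. ∎

### 2. Moments

The outcome distribution of the pair measurement is

$$
p(x,y,\omega)=\frac{\rho_{xx}+\rho_{yy}+2\operatorname{Re}(\omega\rho_{xy})}{8d}.\tag{C2}
$$

For Hermitian $A$, let $X_A=2d\operatorname{Re}(\omega A_{xy})$. Replacing $\omega$ by $-\omega$ changes the sign of $X_A$ and of the last term in Eq. (C2). Hence, for an odd function $f$,

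$$
\mathbb Ef(X_A)=\frac1{2d}\sum_{x,y}\big[\operatorname{Re}\rho_{xy}\,f(2d\operatorname{Re}A_{xy})+\operatorname{Im}\rho_{xy}\,f(2d\operatorname{Im}A_{xy})\big].\tag{C3}
$$

For an even function $f$, symmetry in $x$ and $y$ gives

$$
\mathbb Ef(X_A)=\sum_x\rho_{xx}\,\frac1{2d}\sum_y\big[f(2d\operatorname{Re}A_{xy})+f(2d\operatorname{Im}A_{xy})\big].\tag{C4}
$$

*Proof of Proposition 2.* Taking $f(u)=u$ and $f(u)=u^2$ yields

$$
\mathbb EX_A=\operatorname{Tr}(\rho A),\qquad \mathbb EX_A^2=2d\sum_x\rho_{xx}(A^2)_{xx}.\tag{C5}
$$

Set $A=O_0$. The last claim follows from $\sum_x\rho_{xx}=1$ and $\sum_x(A^2)_{xx}=\|A\|_2^2$. ∎

The second moment in Eq. (C5) can be dominated by outcomes too rare to be observed. Feedback cannot correct for those outcomes. The next lemma shows that clipping makes this unnecessary.

**Lemma 3 (Clipped moments).** Let $A$ be Hermitian with $\|A\|_2=1$, and let $K>0$. Define $\ell(x)=d(A^2)_{xx}$ and

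$$
\lambda=\sum_x\rho_{xx}\min\{\ell(x),K^2\}.
$$

Then $Y=\operatorname{clip}_K(X_A)$ satisfies

$$
\mathbb EY^2\le2\lambda,\qquad|\mathbb EY-\operatorname{Tr}(\rho A)|\le\frac{1+\lambda}K .
$$

*Proof.* Apply Eq. (C4) to $f(u)=\min\{u^2,K^2\}$. For each $x$, the inner average is at most $\min\{2\ell(x),K^2\}$. This proves the first bound.

For the bias, apply Eq. (C3) to the odd function $f(u)=u-\operatorname{clip}_K(u)$. It satisfies $|f(u)|\le\min\{|u|,u^2/(4K)\}$, so

$$
|\mathbb EY-\operatorname{Tr}(\rho A)|\le\sum_{x,y}|\rho_{xy}|\min\left\{|A_{xy}|,\frac{d|A_{xy}|^2}{2K}\right\}.
$$

Let $H=\{x:\ell(x)>K^2\}$. Since $|\rho_{xy}|\le(\rho_{xx}+\rho_{yy})/2$, the pairs with $x,y\notin H$ contribute at most

$$
\frac1{2K}\sum_{x\notin H}\rho_{xx}\ell(x)\le\frac\lambda{2K}.
$$

For the remaining pairs, use Cauchy–Schwarz, $\|A\|_2=1$, and $|\rho_{xy}|^2\le\rho_{xx}\rho_{yy}$. They contribute at most

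$$
\Big(2\sum_{x\in H}\rho_{xx}\Big)^{1/2}\le\frac{\sqrt{2\lambda}}K\le\frac{1+\lambda/2}K .
$$

Adding the two contributions proves the second bound. ∎

## Appendix D: Proof of Theorem 1

Lemma 2 gives the resource bounds. If $j$ is inactive, its error is $|\operatorname{Tr}(\rho O_{j,0})|\le\|O_{j,0}\|_2$. This satisfies Eq. (2) because $18\sqrt{\eta_j}\ge1$. All indices below are active.

### 1. Conservation of the total weight

The basis at time $t$ flattens $W_t$, and $\operatorname{Tr}A_j^2=1$. For every $x$, it follows that

$$
\sum_jw_{j,t}\eta_j\ell_{j,t}(x)=d(W_t)_{xx}=\operatorname{Tr}W_t=\sum_jw_{j,t}\eta_j .
$$

The update (6) therefore preserves $\sum_jw_{j,t}$ for every outcome. Each update factor is at least $1-2\eta_j>0$. Consequently,

$$
0<w_{j,t}\le1\quad\text{for all }j,t.\tag{D1}
$$

### 2. Bounding the accumulated clipped moments

Fix $j$ and suppress this index. Let $\mathbb E_t$ denote expectation conditional on the outcomes before copy $t$. These outcomes determine the $t$-th basis, and hence the quantity

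$$
\lambda_t=\sum_x\rho_{xx}\min\{\ell_t(x),1/\eta\}.
$$

**Lemma 4.** With probability at least $1-e^{-\Lambda}$, we have $\sum_{t=1}^T\lambda_t\le9T$.

*Proof.* Let $L=\ell_t(x)+\ell_t(y)$ for the $t$-th outcome. Equation (6) gives $w_{t+1}/w_t\ge(1-2\eta)(1+\eta L)$.

The pair $(x,y)$ has distribution $(\rho_{xx}+\rho_{yy})/(2d)$. For a symmetric function of the pair, we may therefore draw $x$ from the diagonal of $\rho$ and $y$ uniformly. Since $\ell_t\ge0$, this shows that

$$
\mathbb E_t\min\{\eta L,1\}\ge\eta\lambda_t .
$$

Now use $1/(1+u)\le1-\frac12\min\{u,1\}$ for $u\ge0$, and $(1-2\eta)^{-1}\le e^{5\eta/2}$ for $\eta\le1/10$. We obtain

$$
\mathbb E_t\frac{w_t}{w_{t+1}}\le\frac{1-\eta\lambda_t/2}{1-2\eta}\le\exp\!\Big(-\frac\eta2(\lambda_t-5)\Big).
$$

Thus

$$
S_t=\frac{\pi}{w_{t+1}}\exp\!\Big(\frac\eta2\sum_{s\le t}(\lambda_s-5)\Big)
$$

is a nonnegative supermartingale with $S_0=1$. By Markov's inequality, $S_T\le e^\Lambda$ with probability at least $1-e^{-\Lambda}$. On this event, Eq. (D1) gives

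$$
\frac\eta2\sum_{t=1}^T(\lambda_t-5)\le\Lambda+\ln\frac1\pi\le2\Lambda=2\eta T,
$$

which is the claim. ∎

### 3. Concentration of the estimates

Let $Z_t=Y_t-\mathbb E_tY_t$, so that $|Z_t|\le2K$. On the event of Lemma 4, Lemma 3 gives

$$
\frac1T\sum_t|\mathbb E_tY_t-\operatorname{Tr}(\rho A)|\le\frac{10}K,\qquad\sum_t\mathbb E_tZ_t^2\le18T .
$$

Apply Fact 1 with $b=2K$, $v=18T$, and $s=8T/K$. The exponent is

$$
\frac{64T^2\eta}{36T+32T/3}\ge T\eta=\Lambda .
$$

Therefore, except with probability at most $3e^{-\Lambda}=\pi\delta$,

$$
\Big|\frac1T\sum_tY_t-\operatorname{Tr}(\rho A)\Big|\le\frac{18}K=18\sqrt{\frac\Lambda T}.
$$

Multiply by $\|O_{j,0}\|_2$ and take a union bound over $j$. This proves Theorem 1. ∎

## Appendix E: Proofs of the lower bounds

### 1. Measurements of bounded width

Refine a width-$q$ measurement by recording every local Kraus index and measuring all remaining systems locally at the end. This only gives the learner more information. Each complete record defines a linear functional on the input. That functional is a tensor network with at most $q$ qubit wires across each link.

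We may therefore assume that every measurement has the form

$$
\Pi=\{a_\xi|\xi\rangle\!\langle\xi|\},\qquad\sum_\xi a_\xi=d,\tag{E1}
$$

where each unit vector $|\xi\rangle$ has Schmidt rank at most $2^q$ across every link. Sums are replaced by integrals for continuous outcomes. The protocol's random seed is included in its transcript.

*Proof of Proposition 1.* Let $Q_0$ and $Q_P$ be the transcript distributions for $I/d$ and $(I+P/2)/d$. At width zero, every $|\xi\rangle$ is a product vector, so $\sum_{|P|=n}\langle\xi|P|\xi\rangle^2=1$.

Use $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, together with $\sum_\xi a_\xi\langle\xi|P|\xi\rangle=0$. For a given history, one copy then contributes at most $\sum_\xi a_\xi\langle\xi|P|\xi\rangle^2/(4d)$ to $D_{\rm KL}(Q_0\|Q_P)$. By the chain rule, the average of this divergence over $P$ is at most $T3^{-n}/4$.

A successful protocol has $d_{\rm TV}(Q_0,Q_P)\ge1/3$ for every $P$. Pinsker's inequality gives $T\ge\frac89\,3^n$. ∎

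### 2. Overlap with a random product state

**Lemma 5.** Let $|\xi\rangle$ be an $m$-qubit vector with Schmidt rank at most $2^q$ across every link, and set $k=q+1$. For a product $|p\rangle$ of independent uniform qubit states,

$$
\mathbb E|\langle p|\xi\rangle|\le2^{-m/2}h_m\|\xi\|,\qquad h_m=\Big(1-\frac{6^{-k}}8\Big)^{\lfloor m/k\rfloor}.
$$

*Proof.* Normalize $\|\xi\|=1$ and use induction on $m$. For $m<k$, the claim follows from $\mathbb E|\langle p|\xi\rangle|^2=2^{-m}$.

For $m\ge k$, let $|p'\rangle$ be the product of the first $k$ factors. Put $|\xi'\rangle=(\langle p'|\otimes I)|\xi\rangle$. This vector obeys the same Schmidt rank bound. The reduced state $\tau$ of $|\xi\rangle$ on the first $k$ qubits has rank at most $2^{k-1}$. Define

$$
F=2^k\|\xi'\|^2=\sum_P\operatorname{Tr}(\tau P)\langle p'|P|p'\rangle .
$$

Then $0\le F\le2^k$ and $\mathbb EF=1$. The functions $\langle p'|P|p'\rangle$ are orthogonal, with second moments $3^{-|P|}$. Hence

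$$
\operatorname{Var}F\ge3^{-k}\big(2^k\operatorname{Tr}\tau^2-1\big)\ge3^{-k}.
$$

Since $(\sqrt F+1)^2\le4\cdot2^k$, it follows that

$$
1-\mathbb E\sqrt F=\frac12\,\mathbb E\frac{(F-1)^2}{(\sqrt F+1)^2}\ge\frac{6^{-k}}8 .
$$

Apply the induction hypothesis to $|\xi'\rangle$, and average over $p'$ using $\|\xi'\|=2^{-k/2}\sqrt F$. ∎

### 3. Proof of Theorem 2

Set $k=q+1$ and $\gamma=1/(k6^k)\le1/6$. A successful protocol has $T\ge1$. Suppose, for a contradiction, that

$$
T<\frac{e^{\gamma n/32}}{20\sqrt n}.\tag{E2}
$$

**Hard instance.** Choose a power of two $N$ with $1000n^2T^3\le N<2000n^2T^3$. Equation (E2) gives

$$
2N<\tfrac12\sqrt n\,e^{n/64}\le2^{n/2}.
$$

Use the first $\log_2(2N)$ qubits to hold an index $z\in\{1,\dots,2N\}$. This leaves $m\ge n/2$ qubits, and $d=2N\cdot2^m$. For each $z$, independently draw a random product state $|p_z\rangle$ on these $m$ qubits. Define

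$$
|\alpha\rangle=\frac1{\sqrt N}\sum_{z\le N}|z\rangle|p_z\rangle,\qquad|\beta\rangle=\frac1{\sqrt N}\sum_{z>N}|z\rangle|p_z\rangle,\qquad|\psi_\pm\rangle=\frac{|\alpha\rangle\pm|\beta\rangle}{\sqrt2}.
$$

The input is $|\psi_+\rangle$ or $|\psi_-\rangle$, and the target revealed afterwards is $|\psi_+\rangle$. The correct answers are $1$ and $0$, respectively.

Let $Q_\pm$ be the joint distribution of $\mathbf p=(p_z)_z$ and the transcript when the input is $|\psi_\pm\rangle$. Success requires

$$
d_{\rm TV}(Q_+,Q_-)\ge1/3.\tag{E3}
$$

**A fixed measurement.** For $\Pi$ as in Eq. (E1), the total variation distance between the outcomes on $|\psi_+\rangle$ and $|\psi_-\rangle$ is at most

$$
D_\Pi(\mathbf p)=\sum_\xi a_\xi|\langle\xi|\alpha\rangle|\,|\langle\xi|\beta\rangle|\le1 .
$$

Write $|\xi\rangle=\sum_z|z\rangle|\xi_z\rangle$. Each $|\xi_z\rangle$ satisfies the hypothesis of Lemma 5. The triangle and Cauchy–Schwarz inequalities give

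$$
\mathbb E|\langle\xi|\alpha\rangle|\le2^{-m/2}h_m\Big(\sum_{z\le N}\|\xi_z\|^2\Big)^{1/2}.
$$

The same bound holds for $\beta$ with the sum over $z>N$. The two sums add to one, and $\alpha,\beta$ are independent. Therefore

$$
\mathbb ED_\Pi\le d\cdot\tfrac12\,2^{-m}h_m^2=Nh_m^2.\tag{E4}
$$

Next consider two choices $\mathbf p,\tilde{\mathbf p}$. Cauchy–Schwarz and completeness of $\Pi$ give

$$
|D_\Pi(\mathbf p)-D_\Pi(\tilde{\mathbf p})|\le\|\alpha-\tilde\alpha\|+\|\beta-\tilde\beta\| .
$$

In terms of the single-qubit factors, $\|p_z-\tilde p_z\|^2\le m\sum_i\|p_{z,i}-\tilde p_{z,i}\|^2$. Thus $D_\Pi$ is $\sqrt{2m/N}$-Lipschitz as a function of all these factors. Fact 2 and Eq. (E4) yield

$$
\Pr\Big[D_\Pi>Nh_m^2+\frac1{10T}\Big]\le\exp\Big(-\frac N{200mT^2}\Big)\le e^{-5nT}.\tag{E5}
$$

**Adaptive measurements.** The measurement $\Pi_t$ on copy $t$ depends on earlier outcomes, and through them on $\mathbf p$. To remove this dependence, compare with a run of the same protocol on $I/d$.

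In that run, $\Pi_t$ is independent of $\mathbf p$, so Eq. (E5) applies. The likelihood ratio of each outcome on $|\psi_+\rangle$, relative to $I/d$, is $d|\langle\xi|\psi_+\rangle|^2\le d$. Hence, under $Q_+$, the event in Eq. (E5) for $\Pi_t$ has probability at most $d^Te^{-5nT}\le e^{-4nT}$.

Now couple the runs on $|\psi_+\rangle$ and $|\psi_-\rangle$ optimally at each step, until their first differing outcome. This gives

$$
d_{\rm TV}(Q_+,Q_-)\le\sum_{t=1}^T\mathbb E_{Q_+}D_{\Pi_t}\le TNh_m^2+\frac1{10}+Te^{-4nT}.
$$

The last term is at most $e^{-4}<0.02$. Since $m\ge n/2$, we also have $h_m^2\le e^{1/24}e^{-\gamma n/8}$. Equation (E2) then gives

$$
TNh_m^2\le2200\,n^2T^4e^{-\gamma n/8}<0.02 .
$$

Thus $d_{\rm TV}(Q_+,Q_-)<0.14$, which contradicts Eq. (E3). ∎

## Appendix F: State-learning applications

### 1. Arbitrary families of observables

*Proof of Corollary 1.* Replace each observable by its traceless part. Then replace $\mathcal T$ by a finite subset that is an $R/\sqrt T$-net in Frobenius norm. This changes each expectation value by at most $R/\sqrt T$ and does not increase $g(\mathcal T)$.

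Take the sets $\mathcal T_s$ of Fact 3, and let $O^{(s)}$ be a nearest point to $O$ in $\mathcal T_s$. Let $s_0\ge1$ be the least integer with $2^{s_0}\ge\ln(3/\delta)$.

Form a list whose level $s_0$ is $\mathcal T_{s_0}$, and whose level $s>s_0$ consists of the differences $\mathcal T_s-\mathcal T_{s-1}$. Level $s$ has at most $2^{2^{s+1}}$ members. Give each the weight $\pi=2^{-2^{s+2}}$. These weights sum to at most one, and $\ln(3/(\pi\delta))\le4\cdot2^s$ at level $s$.

Apply Theorem 1 to this list. Estimate $O$ by summing the estimates of the terms in

$$
O=O^{(s_0)}+\sum_{s>s_0}\big(O^{(s)}-O^{(s-1)}\big).
$$

With probability at least $1-\delta$, the error for every $O$ is at most

$$
\frac{36}{\sqrt T}\Big[2^{s_0/2}R+\sum_{s>s_0}2^{s/2}\big(\operatorname{dist}(O,\mathcal T_s)+\operatorname{dist}(O,\mathcal T_{s-1})\big)\Big].
$$

Fact 3 and the inequality $2^{s_0}\le2\ln(3/\delta)$ complete the proof. ∎

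### 2. Quantum state tomography

*Proof of Corollary 2.* Apply Corollary 1 to all rank-one projectors. Here $R\le1$ and $g(\mathcal T)=\mathbb E\|G_0\|_\infty=O(\sqrt d)$. With probability at least $1-\delta$, all estimates have error at most

$$
\zeta=O\Big(\sqrt{(d+\log(1/\delta))/T}\Big).
$$

Output a state $\hat\rho$ that minimizes the largest deviation from these estimates. Then $\|\hat\rho-\rho\|_\infty\le2\zeta$. The traceless operator $\hat\rho-\rho$ has at most $r$ negative eigenvalues, so $\|\hat\rho-\rho\|_1\le4r\zeta$. Choose $T$ so that $\zeta\le\epsilon/(4r)$. ∎

### 3. Agnostic state learning

*Proof of Corollary 3.* Let $\Gamma_{ab}$ project onto the positive eigenspace of $\sigma_a-\sigma_b$. Its rank is at most $r$. With the stated number of copies, Theorem 1 estimates every $\operatorname{Tr}(\rho\Gamma_{ab})$ to error $\epsilon/4$. Choose $i$ to minimize

$$
c_i=2\max_{a,b}|\operatorname{Tr}(\sigma_i\Gamma_{ab})-\hat o_{ab}| .
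$$

For every $j$, we have $c_j\le\|\rho-\sigma_j\|_1+\epsilon/2$. Moreover,

$$
\|\sigma_i-\sigma_j\|_1=2\operatorname{Tr}\big[(\sigma_i-\sigma_j)\Gamma_{ij}\big]\le c_i+c_j\le2c_j .
$$

The triangle inequality gives $\|\rho-\sigma_i\|_1\le3\|\rho-\sigma_j\|_1+\epsilon$. ∎

### 4. Multiparameter quantum metrology

*Proof of Corollary 4.* Use the pair measurement of a basis that flattens $\rho_{\theta^0}$. For a real vector $v$, let $\Delta=\partial_v\rho_\theta$ be the directional derivative at $\theta^0$. An outcome of zero probability has zero derivative, because $\theta^0$ is an interior point.

Differentiate the first identity in Eq. (C5) with $A=\Delta$ held fixed. Cauchy–Schwarz and the second identity give

$$
\|\Delta\|_2^4=\Big(\sum_{x,y,\omega}X_\Delta\,\partial_vp\Big)^2\le(v^{\mathsf T}\mathcal Iv)\,\mathbb EX_\Delta^2=2\|\Delta\|_2^2\,v^{\mathsf T}\mathcal Iv .
$$

In an eigenbasis of $\rho_{\theta^0}$ with eigenvalues $\mu_a$,

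$$
v^{\mathsf T}\mathcal Jv=\sum_{\mu_a+\mu_b>0}\frac{2|\langle a|\Delta|b\rangle|^2}{\mu_a+\mu_b}\le\frac2\mu\|\Delta\|_2^2 .
$$

Combining the two inequalities gives $v^{\mathsf T}\mathcal Iv\ge(\mu/4)\,v^{\mathsf T}\mathcal Jv$ for every $v$. ∎
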